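\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\tM}{\widetilde M}
\newcommand{\eps}{\epsilon}

\title{An Instance-Optimal Feature Screening Approach for Tensor Responses with Unknown Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Genome-wide studies of facial shape screen millions of predictors against a tensor response that has more coordinates than there are subjects and whose covariance is unknown. We determine how many subjects are needed to find a given predictor. In the Gaussian linear tensor model, an explicit formula gives this number up to a constant factor, for each individual effect and each response covariance with polynomially bounded spectrum. One screening rule, which knows neither of them, attains the formula for all predictors simultaneously. No rule can improve on it by more than a constant factor, even if it is told the effect and the covariance up to a nearly orthogonal change of response coordinates. We assume no sparsity, low rank, eigenvalue gap or decay rate, and the size of the tensor is unrestricted. The rule combines bands of principal components with ridge regularization on the response side, where the penalty may be negative.
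\end{abstract}

\section{Introduction}

Images, surfaces and other arrays are now routinely used as responses in association studies. Our motivating example is the facial shape study of Zhao et al.\ (2026), with $2{,}342$ subjects, more than six million SNPs and a $7{,}160\times3$ response for each subject. Earlier analyses reduced the face to leading principal components (Claes et al., 2018). Zhao et al.\ argue for keeping the entire tensor and for avoiding sparsity assumptions. They trim a ridge estimator and prove selection consistency for the projection of the coefficients onto the row space of the design.

Apart from two shared tuning parameters, their estimator treats the response coordinates separately. The question behind their proposal therefore remains: \emph{which genes can be found from the entire face, and how should its coordinates be combined to find them?} The difficulty is that the coordinates are strongly correlated. A small effect is conspicuous along a direction in which faces hardly vary. Such directions must be learned from the data, however, and the sample covariance is singular.

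In this paper we answer the question up to constant factors. (1) On the theoretical side, we define an explicit sample size $n^*(a,\Omega)$ for each effect $a$ and response covariance $\Omega$, and show that it is both sufficient (Theorem~\ref{upper}) and necessary (Theorem~\ref{lower}). The lower bound holds at each pair $(a,\Omega)$, against rules tailored to that pair. (2) On the methodological side, one rule with an explicit threshold attains all these sample sizes at once. (3) On the practical side, the same guarantee holds for every region in a large family of facial regions, and a dense background of small effects is allowed.

Existing approaches to testing a high-dimensional response fall into three groups.
1) Sum-of-squares tests go back to Dempster (1958), Bai and Saranadasa (1996) and Chen and Qin (2010). Blanchard and Fermanian (2023) give nonasymptotic separation rates in Euclidean distance with unknown covariance.
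2) Regularized Hotelling tests were studied by Chen et al.\ (2011) and Li et al.\ (2020) for dimension proportional to the sample size. Hagrass et al.\ (2024) prove minimax rates for spectrally regularized kernel tests under smoothness and eigenvalue decay conditions.
3) Among principal component methods, Aschard et al.\ (2014) and Liu and Lin (2019) showed that low-variance components can carry much of the power. Aoshima and Yata (2018) treat spiked covariances, and a recent preprint (arXiv:2612.45183) compares power under known and unknown covariances that are bounded outside a given subspace. On the negative side, Kong and Valiant (2018) showed that a linear association can take a sample proportional to the dimension to detect when the covariance is unrestricted.

These results describe particular tests, or the worst case over a class. To our knowledge, none gives matching bounds for each effect and each covariance. Our aim is instance optimality in the spirit of Valiant and Valiant (2017).

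Several ingredients are borrowed. Hagrass et al.\ also learn a spectral filter on a separate sample. Corrections of sample eigenvalues and scores for the bulk appear in Lee et al.\ (2010) and Yata and Aoshima (2012). Our analysis of negative penalties uses the spectral split of Tsigler and Bartlett (2023). The second moment calculations follow Ingster and Suslina (2003) and Verzelen and Villers (2010). The main new step in the lower bound is a small random shear of the response, which turns ignorance of the covariance into independent noise that masks the low-variance directions.

Section 2 presents the method and the theorems. Section 3 evaluates the formula in three settings, and Section 4 discusses its scope. The proofs are in the appendix.

\section{Methodology}

\subsection{Notation and preliminary}

We write $|\cdot|$ for the Euclidean norm or the cardinality, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. A scalar added to a matrix means that multiple of the identity. Two numbers $\kappa\in(1,2]$ and $\xi>0$ are fixed throughout. Positive constants $c,C$ depend only on them and may change from line to line.

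We use five standard facts. Here $z$ is a standard Gaussian vector, $Z$ is an $m\times q$ standard Gaussian matrix, $K$ is symmetric and $u>0$.
\begin{itemize}
\item[(G1)] $P(z^TKz-\tr K>2\sqrt u\|K\|_F+2u\|K\|)\le e^{-u}$. This is the bound of Laurent and Massart (2000), whose proof applies to eigenvalues of either sign.
\item[(G2)] If $m\ge q$, all singular values of $Z$ are within $\sqrt q+\sqrt{2u}$ of $\sqrt m$ with probability at least $1-2e^{-u}$ (Davidson and Szarek, 2001).
\item[(G3)] $\|ZKZ^T-\tr K\|\le C(\sqrt m\|K\|_F+m\|K\|)$ with probability at least $1-e^{-m}$. This follows from (G1) on a $1/4$-net of the sphere in $\mathbb R^m$.
\item[(G4)] If $f$ is $1$-Lipschitz, then $\operatorname{Var}f(z)\le1$ and $P(f(z)<\E f(z)-\sqrt{2u})\le e^{-u}$.
\item[(G5)] If $\|\Delta\|,\|\Delta'\|<1$, the likelihood ratios of $N(0,I+\Delta)$ and $N(0,I+\Delta')$ to $N(0,I)$ have inner product $\det(I-\Delta\Delta')^{-1/2}$ under $N(0,I)$. In particular, for two jointly Gaussian laws of $(x,z)$ with $x\sim N(0,1)$ and $\operatorname{Cov}(z,x)$ equal to $r$ and $r'$, the inner product is $(1-r^Tr')^{-1}$.
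\end{itemize}

\subsection{The tensor model and the required sample size}

Consider the model of Zhao et al.,
\[
\mathscr Y=\langle X,\mathscr A\rangle_{2,1}+\mathscr E,\qquad
\mathscr Y,\mathscr E\in\mathbb R^{n\times d_1\times d_2},\quad X\in\mathbb R^{n\times p},\quad \mathscr A\in\mathbb R^{p\times d_1\times d_2},
\]
where the product contracts the predictor index and $p\ge3$. Put $d=d_1d_2$. For one subject, the vectorized response is $y=A^Tx+e\in\mathbb R^d$. Tensors of higher order are treated in the same way. Let $\Omega=\operatorname{Cov}(y)$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. We assume two conditions.
\begin{itemize}
\item Condition (C1): The subjects are independent and identically distributed. The vectors $x\sim N(0,\Sigma_x)$ and $e\sim N(0,\Sigma_e)$ are independent, and $\Sigma_x$ has unit diagonal. Otherwise $A$, $\Sigma_x$ and $\Sigma_e$ are arbitrary.
\item Condition (C2): $p^{-\xi}\le\lambda_d\le\lambda_1\le p^{\xi}$.
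\end{itemize}
A singular $\Omega$ is handled by restricting to its range, since our rule uses only inner products between responses.

The \emph{effect} of predictor $k$ is $a_k=\operatorname{Cov}(y,x_k)$. For uncorrelated predictors this is the true slice $\mathscr A_{k::}$. If $\Sigma_x$ is known and invertible, one may replace $x_k$ by its standardized residual on the other predictors. Then $a_k=\mathscr A_{k::}/\sqrt{(\Sigma_x^{-1})_{kk}}$, and our guarantees apply unchanged. Otherwise $a_k$ is the usual marginal effect.

Fix an effect $a$ and write $r=\Omega^{-1/2}a$ in an eigenbasis of $\Omega$. Thus $r_l$ is the correlation of the predictor with the $l$th principal component, and $|r|\le1$. For each integer $b$ define a \emph{band}, its signal and its local multiplicity by
\[
\mathcal B_b=\{l:\kappa^b\le\lambda_l<\kappa^{b+1}\},\qquad
\rho_b^2=\sum_{l\in\mathcal B_b}r_l^2,\qquad
N_b=\sum_{|b'-b|\le2}|\mathcal B_{b'}|.
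\]
For a sample size $\nu\in\mathbb N$, define the \emph{resolution level}
\[
\tau_\nu=\Big(\frac1\nu\sum_{l>\nu}\lambda_l^2\Big)^{1/2}.
\]
A nonempty band is \emph{resolved} if $\kappa^b\ge\tau_\nu$, and \emph{unresolved} otherwise. Finally, set
\begin{equation}\label{info}
\I(\nu)=\sum_{b\ \mathrm{resolved}}\frac{(\nu\rho_b^2)^2}{N_b+\nu\rho_b^2}
+\nu\big\{a^T(\Omega+\tau_\nu)^{-1}a\big\}^2,
\qquad
n^*(a,\Omega)=\min\{\nu:\I(\nu)\ge\log p\},
\end{equation}
with $n^*(0,\Omega)=\infty$. Each resolved band contributes like a chi-squared test with $N_b$ degrees of freedom. All directions of variance below $\tau_\nu$ behave like a single band of dimension $\nu$ and variance $\tau_\nu$, however small their true variances are.

Two properties follow directly from the definition. The ratio $\I(\nu)/\nu$ is nondecreasing, because $\tau_\nu$ is nonincreasing. Also $\I(\nu)\le2\nu$, so $n^*\ge\frac12\log p$.

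\subsection{Variable selection by trimming band and ridge statistics}

Split the subjects into a training set and a validation set, each of size $m=\lfloor n/2\rfloor$. Let $Y_{tr},Y_{va}\in\mathbb R^{m\times d}$ be their responses. Put
\[
G=Y_{tr}Y_{tr}^T/m,\qquad \widehat G=G-\lambda_{\min}(G),
\]
and let $(\hat\lambda_i,w_i)$ be the eigenpairs of $\widehat G$ in decreasing order. For $b$ in the grid $\mathbb B=\{b:p^{-\xi}/4\le\kappa^b\le2p^\xi\}$, define
\[
M_b^{\rm band}=\frac1m\sum_{i:\ \kappa^b\le\hat\lambda_i<\kappa^{b+1}}\frac{Y_{tr}^Tw_iw_i^TY_{tr}}{\hat\lambda_i^2},
\qquad
M_b^{\rm ridge}=\kappa^{-b}\Big\{I-\frac1mY_{tr}^T(\widehat G+\kappa^b)^{-1}Y_{tr}\Big\}.
\]
The second matrix is proportional to the ridge inverse of the sample covariance with penalty $\kappa^b-\lambda_{\min}(G)$, whenever this penalty is nonzero. The penalty can be negative.

Let $\mathcal V$ be the linear span of these matrices and $I$. For $M\in\mathcal V$, let $K(M)$ be $Y_{va}MY_{va}^T/m$ minus the multiple of the identity that makes its trace zero. Put
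\[
L=7\log p+4|\mathbb B|+2,\qquad \|K\|_L=\sqrt L\,\|K\|_F+L\|K\|,
\]
and note that $L\le C\log p$. Let $X_k\in\mathbb R^m$ contain the validation values of predictor $k$. The screening statistic and the selected set are
\begin{equation}\label{rule}
Q_k=\max\big\{X_k^TK(M)X_k:\ M\in\mathcal V,\ \|K(M)\|_L\le1\big\},\qquad
\widehat{\mathcal M}=\{k:Q_k>4\}.
\end{equation}

In the next two lemmas we fix $k$, write $a=a_k$, and put $\tM=\Omega^{1/2}M\Omega^{1/2}$.

\begin{lemma}\label{validation}
Assume (C1) and condition on the training set.
\begin{enumerate}
\item If $|r|<1$, then $P(Q_k>4)\le(1-|r|^2)^{-m/2}p^{-7/2}$.
\item There is an absolute constant $C_1$ with the following property. If $m\ge C_1L$ and some $M\in\mathcal V$ satisfies
\begin{equation}\label{good}
m\,r^T\tM r>C_1\big(\|\tM\|_L+\sqrt{mL}\,|\tM r|\big),
\end{equation}
then $P(Q_k>4)\ge1-Ce^{-L}$.
\end{enumerate}
\end{lemma}

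\begin{lemma}\label{training}
Assume (C1) and (C2). There is $C_2=C_2(\kappa,\xi)$ such that, if $m\ge C_2\,n^*(a,\Omega)$, then with probability at least $1-Ce^{-L}$ some $M\in\mathcal V$ satisfies \eqref{good}.
\end{lemma}

\begin{theorem}\label{upper}
Assume (C1), (C2) and $n\ge2\log p$. With probability at least $1-Cp^{-2}$,
\[
\{k:\ n\ge C\,n^*(a_k,\Omega)\}\ \subset\ \widehat{\mathcal M}\ \subset\ \{k:\ n\,a_k^T\Omega^{-1}a_k>\log p\}.
\]
\end{theorem}

Every entry of $\mathscr A$ may be nonzero. The second inclusion discards null predictors together with any background of sufficiently small effects. If $\Sigma_x=I$, then $\sum_ka_k^T\Omega^{-1}a_k\le d$, so it also gives $|\widehat{\mathcal M}|\le nd/\log p$.

We next compare \eqref{rule} with rules that are told $a$ and $\Omega$ up to a change of response coordinates. Let $\mathcal T$ be the set of $d\times d$ matrices with all singular values in $[\kappa^{-2},\kappa^2]$. For $k\le p$ and $T\in\mathcal T$, let $P_{k,T}$ be the model
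\[
x\sim N(0,I_p),\qquad y=T(ax_k+e),\qquad e\sim N(0,\Omega-aa^T).
\]
Here predictor $k$ has effect $Ta$ and the response covariance is $T\Omega T^T$. For $\kappa=1.004$, every $T\in\mathcal T$ is within one percent of an orthogonal matrix.

\begin{theorem}\label{lower}
Let $\Omega$ satisfy (C2), let $0<a^T\Omega^{-1}a\le1/2$, and let $n\le c\,n^*(a,\Omega)$. Every rule $\widehat S$ that returns at most $\sqrt p$ predictors satisfies
\[
\inf_{k\le p,\ T\in\mathcal T}P_{k,T}(k\in\widehat S)\le Cp^{-1/12}.
\]
The rule may be randomized, may use all predictors jointly, and may depend on $a$ and $\Omega$.
\end{theorem}

The bound $a^T\Omega^{-1}a\le1/2$ says that the predictor explains at most half of the variance of any linear function of the response. Combining the two theorems gives instance optimality.

\begin{corollary}
Let $(a,\Omega)$ be as in Theorem~\ref{lower} and let $p\ge C$. Suppose some rule with $n_0$ subjects and at most $\sqrt p$ selections retains predictor $k$ with probability at least $1/2$ under every $P_{k,T}$. Then, in every model satisfying (C1) with response covariance $\Omega$, rule \eqref{rule} with $n\ge Cn_0$ subjects selects all predictors having effect $a$, with probability at least $1-Cp^{-2}$.
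\end{corollary}

A union bound extends Theorem~\ref{upper} to the location of effects, because principal submatrices of $\Omega$ inherit (C2).

\begin{corollary}
Under the assumptions of Theorem~\ref{upper}, apply \eqref{rule} to each of at most $p$ fixed, possibly overlapping, sets of response coordinates. With probability at least $1-C/p$, both inclusions hold for all these regions simultaneously, with $a_k$ and $\Omega$ restricted to the region.
\end{corollary}

\subsection{Tuning parameter setup}

No cross-validation is required, since the maximum in \eqref{rule} chooses the penalty and the band weights separately for each predictor. The inputs $\kappa$ and $\xi$ only set the spacing and range of the grid. The computation has three steps.
\begin{itemize}
\item Step 1: Compute all inner products between responses and diagonalize $G$.
\item Step 2: Form $K(M)$ for the $2|\mathbb B|+1$ generators of $\mathcal V$. These are $m\times m$ matrices, and no $d\times d$ matrix is needed.
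\item Step 3: For each predictor, evaluate the corresponding quadratic forms and solve \eqref{rule}. This is a convex program in $O(\log p)$ variables, with the same feasible set for all predictors.
\end{itemize}

\section{Illustrative Settings}

The following settings are evaluated analytically. Equations \eqref{ridgebound} and \eqref{power} are proved in the appendix.

\subsection{Setting 1: sum-of-squares, Hotelling and ridge rates}

For $h>0$ let $D(h)=\sum_l\lambda_l^2/(\lambda_l+h)^2$. Then
\begin{equation}\label{ridgebound}
n^*(a,\Omega)\le C\inf_{h>0}\Big\{D(h)+\frac{\sqrt{D(h)\log p}+\log p}{a^T(\Omega+h)^{-1}a}\Big\}.
\end{equation}
Letting $h\to0$ gives the Hotelling rate $d+(\sqrt{d\log p}+\log p)/a^T\Omega^{-1}a$. The choice $h=\max(\lambda_1,\|\Omega\|_F/\sqrt{\log p})$ gives the sum-of-squares rate $(\|\Omega\|_F\sqrt{\log p}+\lambda_1\log p)/|a|^2$. For intermediate $h$, the cost of learning the covariance is only $D(h)$. This can be far smaller than the usual effective dimension $\sum_l\lambda_l/(\lambda_l+h)$.

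\subsection{Setting 2: a fine-scale effect on a smooth shape}

Let $\lambda_l=l^{-\beta}$ with $\beta>1/2$. Suppose the predictor has correlation $\rho$ with the $j$th component and is uncorrelated with the others. With constants that also depend on $\beta$,
\begin{equation}\label{power}
n^*(a,\Omega)\asymp\frac{\sqrt{j\log p}+\log p}{\rho^2}+\Big(\frac{j^{2\beta}\log p}{\rho^4}\Big)^{1/(2\beta+1)}.
\end{equation}
The first term is the rate of a chi-squared test on the correct band of known components. The second is the price of the unknown covariance, and it dominates when $j>\rho^{-4}\log p$. By Theorem~\ref{lower}, this price cannot be avoided.

\subsection{Setting 3: an isolated low-variance direction}

Let $\Omega=\operatorname{diag}(1,\dots,1,1/8)$ with $d\ge2\log p$. Suppose the predictor is correlated only with the last coordinate, with $\rho^2=(\log p)/d$. Its band has $N_b=1$, and $\tau_{2d}=0$, so $n^*\le2d$.

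Now consider a weighted sum of the squared association scores of the standardized population components, with weights $\omega_1\ge\dots\ge\omega_d\ge0$. This covers the sum of squares, ridge weights with any nonnegative penalty, and any number of leading components. Its null standard deviation is at least $\omega_d\sqrt{2d}$, while the effect shifts its mean by at most $\omega_dn\rho^2$. A shift of one standard deviation therefore needs $n\ge d^{3/2}/\log p$, even though $\Omega$ is known. Thus the band statistics can improve on all these weightings by a power of $d$.

\section{Discussion}

The value of a tensor response for screening is measured by $\I(n)$. With $n$ subjects one can exploit the response covariance down to a variance of about $\tau_n$, up to a constant factor in $n$, and no further. Above that level, an effect competes only with components of comparable variance. Keeping only the leading components, or weighting all coordinates equally, can lose a polynomial factor in sample size.

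The results have limitations. They are proved for Gaussian data, the constants are not optimized and grow as $\kappa\to1$, and we have not assessed the rule numerically. If the correlation between predictors is unknown, the target is the marginal effect. The lower bound treats the orientation of the response as unknown and uses one active predictor. It therefore leaves room for gains from prior spatial knowledge, or from several genes that share a direction of effect. Finding the analogue of \eqref{info} for such shared effects is a natural next problem.

\appendix
\section*{Appendix}

\subsection*{Proof of Lemma \ref{validation}}

1. Suppose first that $X_k$ is independent of $Y_{va}$, and condition on $Y_{va}$. The space $K(\mathcal V)$ has dimension at most $2|\mathbb B|+1$. Its unit ball for $\|\cdot\|_L$ has a $1/2$-net of size at most $5^{2|\mathbb B|+1}$, and $Q_k$ is at most twice the maximum over the net. The matrices are traceless, so (G1) gives
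\[
P(Q_k>4)\le5^{2|\mathbb B|+1}e^{-L}\le p^{-7}.
\]
In general, (G5) shows that the likelihood ratio of $(X_k,Y_{va})$ to the product of its marginals has second moment $(1-|r|^2)^{-m}$. The claim follows from the Cauchy--Schwarz inequality.

\medskip\noindent
2. Write $Y_{va}=Z\Omega^{1/2}$, $K=K(M)$ and $E=Z\tM Z^T-\tr\tM$. Then $mK$ is the traceless part of $E$, so $m\|K\|\le2\|E\|$ and $m\|K\|_F\le\|E\|_F$. The operator norm of $E$ is bounded by (G3).

For the Frobenius norm, split $\tM=M'+M''$, where $M'$ contains the $m$ eigenvalues largest in absolute value, or all of them if $d\le m$. Then $\|M''\|\le\|\tM\|_F/\sqrt m$. By (G3), the contribution of $M''$ to $E$ has operator norm at most $C\sqrt m\|\tM\|_F$, and hence Frobenius norm at most $Cm\|\tM\|_F$. The contribution of $M'$ obeys the same Frobenius bound, by (G2) and $|\tr M'|\le\sqrt m\|\tM\|_F$. Since $m\ge L$, with probability at least $1-Ce^{-L}$,
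\begin{equation}\label{Knorm}
\|K\|_L\le C\|\tM\|_L .
\end{equation}

Given $X_k$, the rows of $Z-X_kr^T$ are independent $N(0,I-rr^T)$ vectors. Rotate $\mathbb R^m$ so that $X_k$ lies along the first axis, and call the rotated rows $\zeta_1,\dots,\zeta_m$. Then
\[
X_k^TKX_k=\frac{|X_k|^2(m-1)}{m^2}\Big[|X_k|^2r^T\tM r+2|X_k|\,r^T\tM\zeta_1+\zeta_1^T\tM\zeta_1-\frac1{m-1}\sum_{i\ge2}\zeta_i^T\tM\zeta_i\Big].
\]
The last two terms form a centered Gaussian quadratic form. Its matrix has Frobenius norm at most $\sqrt2\|\tM\|_F$ and operator norm at most $\|\tM\|$. By (G1) and the Gaussian tail bound, with probability at least $1-4e^{-L}$ we have $m/2\le|X_k|^2\le2m$, and the bracket is at least
\[
\tfrac12m\,r^T\tM r-4\sqrt{mL}\,|\tM r|-3\|\tM\|_L .
\]
For $C_1$ large, \eqref{good} and \eqref{Knorm} now give $X_k^TKX_k>4\|K\|_L$. \qed

\subsection*{Proof of Lemma \ref{training}}

Work in an eigenbasis, so that $\Omega=\Lambda$ is diagonal. Put $\nu=n^*(a,\Omega)$ and $\tau=\max(\tau_\nu,\lambda_d/2)$. Then $L\le C\nu$, and every resolved band has $\kappa^b\ge\tau$. Let $\I_1,\I_2$ be the two terms of $\I(\nu)$. At least one of them is at least $\frac12\log p$. We will choose a small $\eps>0$ and then a large $C_2$. The constants $c,C$ depend on neither.

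Write $\theta=r^T\tM r$. It suffices to find $M\in\mathcal V$ with $\|\tM\|\le C$ and $|\tM r|^2\le C\theta$ for which one of the following holds:
\[
\text{(I)}\ \ \I_1\ge\tfrac12\log p,\ \ \theta\ge c\,\I_1/\nu,\ \ \|\tM\|_F^2\le C\I_1;
\qquad
\text{(II)}\ \ \theta\ge c\sqrt{L/\nu},\ \ \|\tM\|_F^2\le Cm.
\]
Indeed, in either case $m\theta\ge c\sqrt{m/\nu}\,(\|\tM\|_L+L)$. Hence also $\sqrt{mL}\,|\tM r|\le C(\nu/m)^{1/4}m\theta$, and \eqref{good} holds for $C_2$ large.

If $\tau>\lambda_1$, then $\tau=\tau_\nu$ and $\I_1=0$. The choice $M=I/\tau$ gives $0\preceq\tM\preceq I$, $\|\tM\|_F^2\le2\nu$ and $\theta\ge\sqrt{\I_2/\nu}$, so (II) holds. From now on assume $\tau\le\lambda_1$.

\medskip\noindent\emph{Step 1: a good event.}
Write $Y_{tr}=\sqrt m\,U\Lambda^{1/2}$, where $U$ has independent $N(0,1/m)$ entries. Use the subscript $+$ for the $q$ coordinates with $\lambda_l>\eps^2\tau$, and $-$ for the others. The definition of $\tau_\nu$ gives
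\[
q\le\nu(1+\eps^{-4}),\qquad\|\Lambda_-\|\le\eps^2\tau,\qquad\|\Lambda_-\|_F^2\le2\nu\tau^2 .
\]
Put $t=\tr\Lambda_-/m$ and $F=U_-\Lambda_-U_-^T-t$. Let $\mathcal G$ be the set of $U$ such that
\[
\|U_+^TU_+-I\|\le\eps,\qquad\|F\|\le\eps\tau,\qquad\|U_-\Lambda_-\|\le\eps\tau .
\]
By (G3) applied to $\Lambda_-$ and $\Lambda_-^2$, the last two norms are at most $C(\eps^2+\sqrt{\nu/m})\tau$ with probability at least $1-2e^{-m}$. Together with (G2), this gives $P(\mathcal G)\ge1-4e^{-L}\ge1/2$.

Let $\bar G=G-t=U_+\Lambda_+U_+^T+F$. Since $q<m$, on $\mathcal G$ we have $|\lambda_{\min}(\bar G)|\le\eps\tau$. Therefore
\begin{equation}\label{Ghat}
\|\widehat G-\bar G\|\le\eps\tau,\qquad \widehat G=U_+\Lambda_+U_+^T+\widehat F,\qquad\|\widehat F\|\le2\eps\tau.
\end{equation}
The min--max principle then gives
\begin{equation}\label{eig}
|\hat\lambda_i-\lambda_i|\le\eps\lambda_i+2\eps\tau\quad(i\le q),\qquad\hat\lambda_i\le2\eps\tau\quad(i>q).
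\end{equation}

\medskip\noindent\emph{Step 2: the case $\I_2\ge\frac12\log p$.}
Choose $b\in\mathbb B$ with $h=\kappa^b\in[\tau,2\tau)$, and take $M=M_b^{\rm ridge}$. Then $\tM=h^{-1}\{\Lambda-\Lambda U^T(\widehat G+h)^{-1}U\Lambda\}$. On $\mathcal G$, put
\[
H=h+\widehat F,\qquad M_0=(h\Lambda_+^{-1}+hU_+^TH^{-1}U_+)^{-1},\qquad J=[\,I,\ -U_+^TH^{-1}U_-\Lambda_-\,].
\]
By \eqref{Ghat} and the Woodbury identity,
\begin{equation}\label{wood}
\tM=J^TM_0J+\begin{pmatrix}0&0\\0&h^{-1}(\Lambda_--\Lambda_-U_-^TH^{-1}U_-\Lambda_-)\end{pmatrix}.
\end{equation}
We have $\|J\|\le2$, and $M_0$ lies between $\frac12$ and $2$ times $\Lambda_+(\Lambda_++h)^{-1}$. Thus $\tM$ is the sum of the block $\Lambda_-/h$ and two matrices of rank at most $m$ and bounded norm. This gives $\|\tM\|\le C$ and $\|\tM\|_F^2\le Cm$.

Let $\alpha=r_-^T\Lambda_-r_-/h$ and $\eta=U_-\Lambda_-r_-$. By (G1), with probability at least $1-e^{-m}$,
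\[
|\eta|^2\le5|\Lambda_-r_-|^2\le5\eps^2h^2\alpha .
\]
Then $|Jr-r_+|^2\le C\eps^2\alpha$ and $h^{-1}\eta^TH^{-1}\eta\le C\eps^2\alpha$. For $\eps$ small, \eqref{wood} yields
\[
\theta\ge(Jr)^TM_0Jr+\frac\alpha2\ge\frac14\big\{r_+^T\Lambda_+(\Lambda_++h)^{-1}r_++\alpha\big\}\ge\frac14a^T(\Omega+h)^{-1}a .
\]
Since $\lambda_l+h\le2(\lambda_l+\tau_\nu)$, we obtain $\theta\ge\frac18\sqrt{\I_2/\nu}$. Finally,
\[
|\tM r|\le2|M_0Jr|+|\Lambda_-r_-|/h+C|\eta|/h\le C\sqrt\theta .
\]
Hence (II) holds.

\medskip\noindent\emph{Step 3: the case $\I_1\ge\frac12\log p$, norm bounds.}
Put $\omega_b=\nu\rho_b^2/(N_b+\nu\rho_b^2)$ for resolved bands, and $\omega_b=0$ otherwise. Then
\[
\omega_b\le1,\qquad\sum_b\omega_b\rho_b^2=\I_1/\nu,\qquad\sum_b\omega_b^2N_b\le\I_1 .
\]
Take $M=\sum_b\omega_b(M_{b-1}^{\rm band}+M_b^{\rm band}+M_{b+1}^{\rm band})$. All indices used lie in $\mathbb B$. Define
\[
\omega(s)=\sum_b\omega_b\mathbf 1\{\kappa^{b-1}\le s<\kappa^{b+2}\}\le3 .
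\]
By \eqref{eig}, for a resolved $b$ at most $N_b$ of the $\hat\lambda_i$ lie in $[\kappa^{b-1},\kappa^{b+2})$. Thus $\sum_i\omega(\hat\lambda_i)^2\le3\I_1$.

On $\mathcal G$, let $B=(\bar G+\tau)^{-1}U\Lambda$, $V=U_+(U_+^TU_+)^{-1}$ and $\Phi=\tau(\bar G+\tau)^{-1}$. Since $(\bar G-F)V=U_+\Lambda_+$,
\begin{equation}\label{B}
B=\big[\,V-\Phi(I+F/\tau)V,\ \ \Phi\,U_-\Lambda_-/\tau\,\big],\qquad\text{so that}\quad\|B\|\le C.
\end{equation}
The matrices $\bar G$ and $\widehat G$ have the same eigenvectors. Writing $s_i$ for the eigenvalues of $\bar G$, we have
\[
\tM=B^T\Big\{\sum_{i:\,\omega(\hat\lambda_i)>0}\omega(\hat\lambda_i)\Big(\frac{s_i+\tau}{\hat\lambda_i}\Big)^2w_iw_i^T\Big\}B .
\]
In this sum $\hat\lambda_i\ge\tau/2$, so $1\le(s_i+\tau)/\hat\lambda_i\le4$. It follows that $\tM\succeq0$, $\|\tM\|\le C$ and $\|\tM\|_F^2\le C\I_1$. In particular $|\tM r|^2\le C\theta$.

It remains to bound $\theta$ from below. Let $\chi$ be the piecewise linear function equal to $1$ on $[-\frac14,\frac54]$ and to $0$ outside $[-\frac12,\frac32]$. Put $f(s)=\max_b\sqrt{\omega_b}\,\chi(\log_\kappa s-b)$ for $s>0$, and $f(s)=0$ for $s\le0$. By \eqref{Ghat}, $f(s_i)^2\le\omega(\hat\lambda_i)$ when $\eps$ is small. Hence
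\begin{equation}\label{Psi}
\theta\ge\Psi(U)^2,\qquad\Psi(U)=|f(\bar G)Br| .
\end{equation}

\medskip\noindent\emph{Step 4: the mean square of $\Psi$.}
Let $l$ belong to a resolved band $b$, so that $\lambda_l\ge\tau$. Let $u_l,v_l,B_l$ be the $l$th columns of $U,V,B$. On $\mathcal G$, $|u_l-v_l|\le C\eps$ and
\[
|(\bar G-\lambda_l)v_l|=|\lambda_l(u_l-v_l)+Fv_l|\le C\eps\lambda_l .
\]
Let $\Pi$ be the spectral projection of $\bar G$ on $[\kappa^{-1/4}\lambda_l,\kappa^{1/4}\lambda_l]$. The last display gives $|(I-\Pi)v_l|\le C\eps$, and so $|\Pi u_l|\ge1/2$. On this interval $f(s)\ge\sqrt{\omega_b}$ and $\lambda_l/(s+\tau)\ge1/3$. Since $B_l=\lambda_l(\bar G+\tau)^{-1}u_l$, we get $|f(\bar G)B_l|\ge\sqrt{\omega_b}/6$.

Changing the sign of one column of $U$ preserves its law, the set $\mathcal G$ and the matrix $\bar G$. It changes the sign of the corresponding column of $B$. Cross terms therefore have mean zero, and
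\begin{equation}\label{mean}
\E[\Psi^2\mathbf 1_{\mathcal G}]=\sum_lr_l^2\,\E\big[|f(\bar G)B_l|^2\mathbf 1_{\mathcal G}\big]\ge\frac{\I_1}{72\nu}.
\end{equation}

\medskip\noindent\emph{Step 5: concentration of $\Psi$.}
Let $g$ be either $f$ or $s\mapsto\tau/(s+\tau)$. On $[-\tau/2,\infty)$, $g$ is bounded by $2$ and $|g'(s)|\le C/(s+\tau)$ almost everywhere. Consequently
\[
|g(s)-g(s')|\le\frac{C|s-s'|}{\max(s,s')+\tau}.
\]
To see this, use the derivative bound if $s+\tau$ and $s'+\tau$ are within a factor $2$, and boundedness otherwise.

Take $U,U'\in\mathcal G$, let $\Delta=U-U'$, and mark quantities built from $U'$ with a prime. Then
\[
\bar G-\bar G'=U\Lambda\Delta^T+\Delta\Lambda U'^T=(\bar G+\tau)B\Delta^T+\Delta B'^T(\bar G'+\tau).
\]
Multiplying by eigenvectors gives
\[
(s_i-s_j')\,w_i^Tw_j'=(s_i+\tau)\,w_i^TB\Delta^Tw_j'+(s_j'+\tau)\,w_i^T\Delta B'^Tw_j' .
\]
Also $w_i^T\{g(\bar G)-g(\bar G')\}w_j'=\{g(s_i)-g(s_j')\}\,w_i^Tw_j'$. Summing squares over $i$ and $j$, we obtain
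\[
\|g(\bar G)-g(\bar G')\|_F\le C\big(\|B\Delta^T\|_F+\|\Delta B'^T\|_F\big)\le C\|\Delta\|_F .
\]
Thus $f(\bar G)$ and $\Phi$ are bounded and $C$-Lipschitz on $\mathcal G$, as maps from the Frobenius norm to the operator norm. So are $V$ and $U_-\Lambda_-/\tau$. So is $F/\tau$, because $F-F'=U_-\Lambda_-\Delta_-^T+\Delta_-\Lambda_-U_-'^T$. By \eqref{B} and $|r|\le1$, $\Psi$ is $C$-Lipschitz on $\mathcal G$.

Extend $\Psi$ to a nonnegative $C$-Lipschitz function of all $U$. By \eqref{mean} and (G4), with probability at least $1-e^{-L}$,
\[
\Psi\ge\sqrt{\I_1/(72\nu)}-C\sqrt{L/m}\ge c\sqrt{\I_1/\nu},
\]
where the last inequality uses $L\le C\I_1$ and a large $C_2$. By \eqref{Psi}, (I) holds. \qed

\subsection*{Proof of Theorem \ref{upper}}

If $n\ge Cn^*(a_k,\Omega)$ with $C$ large, then $m\ge C_2n^*$ and $m\ge C_1L$. The two lemmas give $P(Q_k\le4)\le Cp^{-7}$. If $n|r|^2\le\log p$, then $|r|^2\le1/2$ and $(1-|r|^2)^{-m}\le e^{2m|r|^2}\le p$. Lemma~\ref{validation} gives $P(Q_k>4)\le p^{-3}$. A union bound over $k$ completes the proof. \qed

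\subsection*{Proof of Theorem \ref{lower}}

Draw $k$ uniformly from $\{1,\dots,p\}$. Whenever the data are independent of $k$, the probability that $k\in\widehat S$ is at most $p^{-1/2}$. If $n\le\frac14\log p$, take $T=I$. Then (G5) and the Cauchy--Schwarz inequality bound the success probability by $2^{n/2}p^{-1/4}\le p^{-1/8}$. We may therefore assume $\log p<4n$. By (C2), the number of nonempty bands is at most $C\log p\le Cn$.

Fix $\eps=(1-\kappa^{-1/2})/4$. We will choose a large integer $C_3$, then a larger integer $C_4$, and then a small $\delta$. The constants $c,C$ depend on none of these three. Suppose $n\le\delta n^*$, and put $\nu=C_4n$ and $\tau=\tau_\nu$. Bands are called resolved or unresolved with respect to this $\nu$. For $\delta$ small we have $\nu\le n^*/2$, and the monotonicity of $\I(\nu)/\nu$ gives
\begin{equation}\label{small}
\I(\nu)\le\frac{\nu}{n^*-1}\,\I(n^*-1)\le2C_4\delta\log p .
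\end{equation}

\medskip\noindent\emph{Step 1: cells.}
Work in an eigenbasis of $\Omega$. Rescale each coordinate in band $b$ to have variance $\kappa^b$. Then rotate within each nonempty band so that one coordinate, its \emph{carrier}, has correlation $\rho_b$ with $x_k$, and the others have correlation zero. For each resolved $b$, let $\phi(b)$ maximize $|\mathcal B_{b'}|$ over $|b'-b|\le2$, and rescale the carrier of $b$ to have variance $\kappa^{\phi(b)}$. The resulting map $T_0$ has singular values in $[\kappa^{-3/2},\kappa]$. The new coordinates are mutually independent.

Let $y_S$ collect the carriers of the unresolved bands. Their variances are distinct powers of $\kappa$ below $\tau$, so
\begin{equation}\label{trace}
\tr\operatorname{Cov}(y_S)\le C\tau .
\end{equation}
Let $y_R$ collect the remaining coordinates. Those of variance $\kappa^b$ form \emph{cell} $b$, of size $q_b$. We have $q_b\ge|\mathcal B_b|-1$ for every $b$, and $q_{\phi(b)}\ge|\mathcal B_{\phi(b)}|\ge N_b/5$ for every resolved $b$. Let $Y_S$ be the data matrix of $y_S$, and let $Z_R$ be that of the standardized coordinates of $y_R$. Let $Z_b$ be the part of $Z_R$ belonging to cell $b$, and put $G_b=Z_bZ_b^T$.

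If there is no unresolved band, take $T_1=I$ and no reservoirs below. Steps 2 and 4 are then unnecessary.

\medskip\noindent\emph{Step 2: reservoirs.}
We construct at most $C\log p$ disjoint unions of cells $E_j$, called reservoirs, with sizes $m_j\ge C_3n$ and levels $t_j\le\tau$. Every coordinate of $E_j$ will have variance at least $t_j$, and
\begin{equation}\label{mass}
\sum_jm_jt_j^2\ge\nu\tau^2/16 .
\end{equation}
If the resolved bands contain at least $\nu$ coordinates, take one reservoir of level $\tau/4$, consisting of all cells with $\kappa^b\ge\tau/4$. It contains all those coordinates, so \eqref{mass} holds.

Otherwise every $l>\nu$ lies in an unresolved band, and so $\sum_{b\ \rm unresolved}|\mathcal B_b|\kappa^{2b}\ge\nu\tau^2/4$. The bands with $|\mathcal B_b|\le C_3n$ contribute at most $C_3n\tau^2/(1-\kappa^{-2})$, which is at most $\nu\tau^2/8$ for $C_4$ large. For every other unresolved $b$, take cell $b$ as a reservoir of level $\kappa^b$. Since $q_b\ge\max(C_3n,|\mathcal B_b|/2)$, the requirements hold.

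Define
\[
\gamma_j=\eps^2t_j/2,\qquad\sigma^2=\sum_jm_j\gamma_j^2\ge c\,\nu\tau^2,\qquad\pi_j=m_j\gamma_j^2/\sigma^2,\qquad\beta_j=\gamma_j/\sigma^2 .
\]

\medskip\noindent\emph{Step 3: a random shear.}
Let $\Xi_j$ and $\Gamma_j$ be independent standard Gaussian matrices of sizes $m_j\times m_j$ and $m_j\times\dim y_S$. Write $z_{E_j}$ for the standardized coordinates in $E_j$. Define a linear map into a larger space by
\[
T_1(y_R,y_S)=\Big(y_R,\ \big(\eps\sqrt{t_j/m_j}\;\Xi_jz_{E_j}+\sqrt{\pi_j/m_j}\;\Gamma_jy_S\big)_j\Big).
\]
Let $H_j$ be the sum of $G_b$ over the cells in $E_j$. We have $m_j\ge C_3n$, $\dim y_S\le Cn$ and $\log p<4n$. For $C_3$ large, (G2) therefore shows that, with probability at least $1-C/p$, for all $j$,
\begin{equation}\label{event}
\|\Xi_j\|\le3\sqrt{m_j},\qquad\|\Gamma_j^T\Gamma_j/m_j-I\|\le\eps,\qquad H_j\succeq\tfrac12m_jI .
\end{equation}
The reservoirs are disjoint, so on this event the terms involving the $\Xi_j$ form a map of norm at most $3\eps$. Since $\sum_j\pi_j=1$, the rest of $T_1$ has singular values in $[1-\eps,1+\eps]$. Hence the singular values of $T_1$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$.

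Let $O$ be an independent Haar orthogonal $d\times d$ matrix, and take
\[
T=O\,(T_0^TT_1^TT_1T_0)^{1/2}.
\]
Then $T\in\mathcal T$ with probability at least $1-C/p$. It suffices to bound the success probability averaged over $k$ and $T$.

Because of $O$, the observed response matrix can be simulated from its $n\times n$ Gram matrix. That Gram matrix equals $\sum_b\kappa^bG_b+\sum_j\widetilde Y_j\widetilde Y_j^T$, where
\[
\widetilde Y_j=\eps\sqrt{t_j/m_j}\;Z_{E_j}\Xi_j^T+\sqrt{\pi_j/m_j}\;Y_S\Gamma_j^T
\]
and $Z_{E_j}$ is the data matrix of $z_{E_j}$. Given $(k,X,Z_R,Y_S)$ and the $\Gamma_j$, the first term has independent $N(0,\eps^2t_jH_j/m_j)$ columns. When $H_j\succeq\frac12m_jI$, it is distributed as white noise of variance $\gamma_j$ plus further Gaussian noise that can be simulated from $H_j$. Note that $\pi_j/(m_j\gamma_j)=\beta_j$. Up to an error $C/p$ in total variation, the data can thus be simulated, without knowledge of $k$, from
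\[
\mathcal D=\big(X,\ (G_b)_b,\ (V_j)_j\big),\qquad V_j=\Xi_j'+\sqrt{\beta_j}\,Y_S\Gamma_j^T,
\]
where the $\Xi_j'$ are independent $n\times m_j$ standard Gaussian matrices.

We may therefore regard $\widehat S$ as a randomized function of $\mathcal D$, returning the empty set whenever the simulation is undefined. Let $P$ be the law just described and let $\mathcal A=\{k\in\widehat S\}$. Let $P_1$ be the law obtained by replacing each $V_j$ by $\Xi_j'$. Let $P_0$ be the law in which, in addition, $X$ is independent of $Z_R$. Then $P_0(\mathcal A)\le p^{-1/2}$.

\medskip\noindent\emph{Step 4: comparison of $P$ and $P_1$.}
Here $X_k\in\mathbb R^n$ denotes the entire $k$th column of $X$. Let $r_R$ be the vector of correlations between $x_k$ and $y_R$, so that $|r_R|^2\le1/2$. The vector $v=(X_k-Z_Rr_R)/\sqrt{1-|r_R|^2}$ is standard Gaussian. Given $\mathcal F=(k,X,Z_R)$, we have
\[
Y_S=v\tilde a^T+W,\qquad\tilde a=\operatorname{Cov}(y_S,x_k)/\sqrt{1-|r_R|^2},
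\]
where the rows of $W$ are independent centered Gaussian vectors with covariance at most $\operatorname{Cov}(y_S)$. An index in an unresolved band has $\lambda_l<2\tau$. Hence
\begin{equation}\label{atilde}
|\tilde a|^2\le2\sum_{b\ \rm unresolved}\kappa^b\rho_b^2\le6\tau\,a^T(\Omega+\tau)^{-1}a\le3\tau .
\end{equation}
Let $\mathcal E$ be the event that
\[
\|Y_S\|_F^2\le Cn\tau,\qquad|Y_S^Tv|^2\le C(n^2|\tilde a|^2+n\tau\log p).
\]
Since $Y_S^Tv=|v|^2\tilde a+W^Tv$, (G1) and \eqref{trace} give $P(\mathcal E^c)\le3/p$ for suitable $C$.

Put $S=Y_SY_S^T$. Given $Y_S$, the columns of $V_j$ are independent $N(0,I+\beta_jS)$ vectors. Let $\ell$ be their joint likelihood ratio to white noise, multiplied by $\mathbf 1_{\mathcal E}$ and averaged over $Y_S$ given $\mathcal F$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
P(\mathcal A)\le3/p+\{\E_1\ell^2\cdot P_1(\mathcal A)\}^{1/2}.
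\end{equation}
Let $Y_S'=v\tilde a^T+W'$ be a conditionally independent copy of $Y_S$, with corresponding $S'$ and $\mathcal E'$. On $\mathcal E$ we have $\beta_j\|S\|\le C/C_4\le1/2$. Since $\sum_jm_j\beta_j^2=\sigma^{-2}$, (G5) gives
\[
\E_1\ell^2=\E\Big[\mathbf 1_{\mathcal E\cap\mathcal E'}\prod_j\det(I-\beta_j^2SS')^{-m_j/2}\Big]
\le\E\big[\mathbf 1_{\mathcal E}\exp\{\tr(SS')/\sigma^2\}\big].
\]
Now
\[
\tr(SS')=\|Y_S^TY_S'\|_F^2\le2|Y_S^Tv|^2|\tilde a|^2+2\|Y_S^TW'\|_F^2 .
\]
On $\mathcal E$, \eqref{atilde} and $\sigma^2\ge c\nu\tau^2$ show that the first term, divided by $\sigma^2$, is at most $C\I(\nu)+C(\log p)/C_4$.

For the second term, condition on $\mathcal F$ and $Y_S$. On $\mathcal E$, the matrix $\sqrt2\,Y_S^TW'/\sigma$ is centered Gaussian with total variance at most $Cn\tau^2/\sigma^2\le C/C_4\le1/4$. A centered Gaussian vector $g$ with $\E|g|^2\le1/4$ satisfies $\E e^{|g|^2}\le e^{1/2}$. Choosing $C_4$ large and then $\delta$ small in \eqref{small}, we conclude that
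\begin{equation}\label{first}
\E_1\ell^2\le2p^{1/20}.
\end{equation}

\medskip\noindent\emph{Step 5: comparison of $P_1$ and $P_0$.}
The vector of correlations between $x_k$ and cell $b$ has squared length $\varrho_b^2=\sum_{b':\phi(b')=b}\rho_{b'}^2$. Only the Gram matrices $G_b$ enter $\mathcal D$. We may therefore rotate these vectors independently and uniformly within their cells, without changing the law of $\mathcal D$.

By (G5), the second moment of the resulting likelihood ratio of $P_1$ to $P_0$ is at most $\E(1-\Upsilon)^{-n}$. Here $\Upsilon=\sum_b\varrho_b^2\vartheta_b$, and the $\vartheta_b$ are independent, each being one coordinate of a uniform unit vector in $\mathbb R^{q_b}$. The variable $\Upsilon$ is symmetric and $|\Upsilon|\le1/2$. Also $\E e^{u\vartheta_b}\le\exp\{\min(u,u^2/(2q_b))\}$ for $u>0$. Hence
\[
\E(1-\Upsilon)^{-n}\le\E e^{2n|\Upsilon|}\le2\E e^{2n\Upsilon}\le2\exp\Big\{2\sum_b\min\Big(n\varrho_b^2,\frac{n^2\varrho_b^4}{q_b}\Big)\Big\}.
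\]
Each cell receives at most five carriers, and $q_{\phi(b)}\ge N_b/5$. The exponent is therefore at most
\[
C\sum_{b\ \rm resolved}\min\Big(n\rho_b^2,\frac{n^2\rho_b^4}{N_b}\Big)\le C\I(\nu).
\]
For $\delta$ small the second moment is at most $2p^{1/20}$, and so $P_1(\mathcal A)\le2p^{1/40-1/4}$. Combining this with \eqref{cs} and \eqref{first},
\[
P(\mathcal A)\le3/p+2p^{1/40+1/80-1/8}\le Cp^{-1/12}.
\]
This proves the theorem with $c=\delta$. \qed

\subsection*{Proof of equations \eqref{ridgebound} and \eqref{power}}

For \eqref{ridgebound}, fix $h$, write $D=D(h)$, take $\nu\ge4D$, and write $\I=\I(\nu)$. At most $\nu$ eigenvalues exceed $h$, so $\nu\tau_\nu^2\le4h^2D$. The unresolved bands contribute to $\nu\,a^T(\Omega+h)^{-1}a$ at most
\[
(3\nu\tau_\nu/h)\,a^T(\Omega+\tau_\nu)^{-1}a\le6\sqrt{D\I}.
\]
The resolved bands contribute at most $2s$, where $s=\sum_bu_b\nu\rho_b^2$ and $u_b=\kappa^b/(\kappa^b+h)$. Each index $l$ is counted in at most five of the $N_b$, and for these $b$ we have $u_b\le4\lambda_l/(\lambda_l+h)$. The Cauchy--Schwarz inequality therefore gives
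\[
s^2\le\I\sum_bu_b^2(N_b+\nu\rho_b^2)\le\I\,(CD+s).
\]
Thus $\nu\,a^T(\Omega+h)^{-1}a\le C(\sqrt{D\I}+\I)$. This forces $\I\ge\log p$ once $\nu$ is a large multiple of the expression in braces in \eqref{ridgebound}.

For \eqref{power}, we have $\tau_\nu\le C\nu^{-\beta}$ for all $\nu$, with a matching lower bound for $\nu\le d/2$. The band containing $j$ has $N_b\asymp j$ and becomes resolved at $\nu\asymp j$. Let $n_1,n_2$ be the two terms in \eqref{power}, and put $u=\rho^{-4}\log p$.

The first term of $\I(\nu)$ reaches $\log p$ at $\nu\asymp\max(j,n_1)$. The second is of order $\nu\rho^4\min\{1,(\nu/j)^{2\beta}\}$. It reaches $\log p$ at $\nu\asymp u$ if $u\ge j$, and at $\nu\asymp n_2$ otherwise. If $u\ge j$, then $\max(j,n_2)\le n_1\le2u$, so $n^*\asymp n_1$. If $u<j$, then $n_1/2\le n_2\le j$, so $n^*\asymp n_2$. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
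\item Aoshima, M. and Yata, K. (2018). Two-sample tests for high-dimension, strongly spiked eigenvalue models. \emph{Statist. Sinica} 28.
\item Aschard, H. et al. (2014). Maximizing the power of principal-component analysis of correlated phenotypes in genome-wide association studies. \emph{Am. J. Hum. Genet.} 94.
\item Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statist. Sinica} 6.
\item Blanchard, G. and Fermanian, J.-B. (2023). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. In \emph{Foundations of Modern Statistics}. Springer.
\item Chen, L. S., Paul, D., Prentice, R. L. and Wang, P. (2011). A regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies. \emph{J. Amer. Statist. Assoc.} 106.
\item Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38.
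\item Claes, P. et al. (2018). Genome-wide mapping of global-to-local genetic effects on human facial shape. \emph{Nat. Genet.} 50.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I.
\item Dempster, A. P. (1958). A high dimensional two sample significance test. \emph{Ann. Math. Statist.} 29.
\item Hagrass, O., Sriperumbudur, B. K. and Li, B. (2024). Spectral regularized kernel two-sample tests. \emph{Ann. Statist.} 52.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.
\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28.
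\item Lee, S., Zou, F. and Wright, F. A. (2010). Convergence and prediction of principal component scores in high-dimensional settings. \emph{Ann. Statist.} 38.
\item Li, H., Aue, A., Paul, D., Peng, J. and Wang, P. (2020). An adaptable generalization of Hotelling's $T^2$ test in high dimension. \emph{Ann. Statist.} 48.
\item Liu, Z. and Lin, X. (2019). A geometric perspective on the power of principal component association tests in multiple phenotype studies. \emph{J. Amer. Statist. Assoc.} 114.
\item Tsigler, A. and Bartlett, P. L. (2023). Benign overfitting in ridge regression. \emph{J. Mach. Learn. Res.} 24.
\item Valiant, G. and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. \emph{SIAM J. Comput.} 46.
\item Verzelen, N. and Villers, F. (2010). Goodness-of-fit tests for high-dimensional Gaussian linear models. \emph{Ann. Statist.} 38.
\item \emph{When does covariance adjustment cost power in high-dimensional two-sample mean tests?} Preprint, arXiv:2612.45183.
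\item Yata, K. and Aoshima, M. (2012). Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations. \emph{J. Multivariate Anal.} 105.
\item Zhao, S., Shang, Z., Weinberg, S. M., Claes, P., Shaffer, J. R. and Fu, G. (2026). A consistent feature screening approach for tensor responses with applications to genome-wide facial shape association. arXiv:2607.22437.
\end{list}}

\end{document}
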